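\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Nearly Optimal Rates for\\ Differentially Private ReLU Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ReLU regression under $(\varepsilon,\delta)$-Differential Privacy (DP), with $N$ samples in dimension $d$. The main theorem of Ding et al.\ (UAI 2025) gives a one-pass mini-batch perceptron, DP-MBGLMtron, an excess population risk of $\tilde O(\frac dN+\frac{d^2}{N^2\varepsilon^2})$. Their analysis tracks the covariance of the iterates with fourth-moment operators. We give a short proof that needs one symmetry identity, scalar concentration inequalities and one induction. It holds with high probability, for every $N$, and allows gradients to be clipped. Some parameters and logarithmic factors of the printed theorem need correction, and we explain each change. For sub-Gaussian data of at least polylogarithmic dimension, the same proof with growing batches gives the printed bound with no hidden logarithm. We also give a short proof of the matching lower bound.
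\end{abstract}

\section{Introduction}
Differential Privacy \cite{dwork} limits what a trained model reveals about any one record. Its statistical cost is much better understood for convex losses than for non-convex ones, and a single ReLU neuron is a natural first non-convex case. Here the dataset $D$ consists of $N$ independent copies of a pair $(x,y)\in\mathbb R^d\times\mathbb R$ with
\[
y=\ReLU(x^\top w_*)+z,\qquad \ReLU(t)=\max\{t,0\},
\]
where the noise $z$ has variance $\sigma^2$. An estimate $w$ is judged by its excess risk $\cL(w)-\cL(w_*)$, where $\cL(w)=\frac12\E(\ReLU(x^\top w)-y)^2$.

Let $H=\E xx^\top$ have condition number $\kappa$, and let $C_2$ be the tail constant of the data. The main theorem of Ding, Lei, Wang, Zheng, Wang and Xu \cite[Theorem 4]{source} states that, with probability $1-1/\mathrm{Poly}(N)$, the output of DP-MBGLMtron satisfies
\begin{equation}\label{eq:printed}
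\cL(\bar w)-\cL(w_*)\lesssim\frac{\|w_*\|_H^2}{\mathrm{Poly}(N)}+\frac{\sigma^2d}{N}+\frac{d^2\log N\log(1/\delta)}{N^2\varepsilon^2}\,C_2^2\kappa^2(\sigma^2+\|w_*\|_H^2).
\end{equation}
Their proof expands the second moment of the unclipped update according to the signs of $x^\top w_t$ and $x^\top w_*$. It does this once to control the clipping norm and again to obtain a covariance recursion, which is then solved with linear operators on matrices.

We work with the iterates themselves. Our contributions are as follows.

\medskip\noindent{\bf 1)} We give a short proof of the utility guarantee of DP-MBGLMtron, with its adaptive clipping, under the distributional assumptions of \cite{source} (Theorem~\ref{thm:utility}). By symmetry, the mean unclipped update is exactly linear. The error is therefore a weighted sum of clipping bias, sampling noise and privacy noise, and one induction bounds all three. We need no sign patterns, no covariance recursion, and no argument that clipping never occurs.

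\medskip\noindent{\bf 2)} We make the logarithms in \eqref{eq:printed} precise. In general it must be read as an $\tilde O$ bound, as in the abstract of \cite{source}, because no private algorithm satisfies it literally in all cases. The printed step size, averaging window and search range also need correction (Remarks~\ref{rem:param} and~\ref{rem:logs}). For sub-Gaussian data outside very low dimensions, we obtain \eqref{eq:printed} literally by letting the batches grow (Corollary~\ref{cor:rate}).

\medskip\noindent{\bf 3)} We prove the lower bound of \cite[Theorem 7]{source} from the definition of privacy and the divergence theorem, uniformly in $\sigma$ and $d$ (Theorem~\ref{thm:lower}).

\section{Related Work}
{\bf Private Regression.} The closest work is \cite{source}, whose algorithm we analyze. Its mini-batch design and threshold search come from Varshney, Thakurta and Jain \cite{varshney}, who treat linear regression. Its analysis builds on the non-private operator method of Wu et al.\ \cite{wu}. Other private algorithms for ReLU regression appear in \cite{shen,revisit}. For Gaussian linear regression with $d$ proportional to $N$, Bombari et al.\ \cite{bombari} obtain sharp rates under active clipping by approximating the dynamics with differential equations. Growing batches were used in one-pass private optimization by Feldman, Koren and Talwar \cite{feldman}.

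\medskip\noindent{\bf Stochastic Approximation.} GLMtron is due to Kakade et al.\ \cite{kakade}. The identity $\E[x\ReLU(x^\top w)]=Hw/2$ for symmetric inputs is known \cite{goel,ge}, and \cite{source} uses it to compute the conditional mean of an iterate. One could use it to regress $2y$ linearly on $x$, but this replaces $\sigma^2$ by order $\sigma^2+\|w_*\|_H^2$ in the $d/N$ term. Unrolling an averaged linear recursion goes back to Polyak and Juditsky \cite{polyak}. Our induction switches martingale increments off outside a good region, as in Gorbunov, Danilova and Gasnikov \cite{gorbunov}. Reductions of vector martingales to scalar ones, and inequalities close to our Lemma~\ref{lem:vector}, appear in \cite{cutkosky,das}. What we add is a combination of these tools in which the clipping bias is of second order in the error, so that only the sampling noise has to benefit from averaging.

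\medskip\noindent{\bf Private Lower Bounds.} Like \cite{source}, we use the tracing statistic of Cai, Wang and Zhang \cite{cai}. Replacing a prior and Stein's lemma by the divergence theorem is an idea of Lyu and Talwar \cite{lyu}, following Portella and Harvey \cite{portella}.

\section{Preliminaries}
\textbf{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_H^2=v^\top Hv$, and $\clip_s(v)=v\min\{1,s/\|v\|\}$. Put $\lambda=\|H\|$, so that $(\lambda/\kappa)I\preceq H\preceq\lambda I$. Let $N\ge2$, fix a confidence exponent $c\ge2$, and set
\[
L=2c\log N,\qquad \bar d=d+L.
\]
In our results, $\lesssim$ hides a factor depending only on $c$ and the constant $\alpha$ below, while $\tilde O$ also hides powers of $\log N$.

\begin{definition}[Differential Privacy \cite{dwork}]
An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\PP(M(D)\in S)\le e^\varepsilon\PP(M(D')\in S)+\delta$ for every event $S$, whenever $D'$ is obtained from $D$ by replacing one record.
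\end{definition}

\begin{assumption}[Well-specified Model]\label{asm:model}
$\E[z\mid x]=0$ and $\E z^2=\sigma^2$.
\end{assumption}

\begin{assumption}[Fourth Moments]\label{asm:fourth}
For some $\alpha\ge1$, we have $\E z^4\le\alpha\sigma^4$ and $\E(x^\top v)^4\le\alpha\|v\|_H^4$ for all $v$.
\end{assumption}

\begin{assumption}[Tails]\label{asm:tail}
For some $R\ge\sqrt\lambda$ and $K\ge\sqrt L$, we have $\PP(\|x\|>R)\le e^{-L}$ and $\PP(|z|>K\sigma)\le2e^{-L}$.
\end{assumption}

\begin{assumption}[Symmetry]\label{asm:sym}
$\E[xx^\top\one\{x^\top v>0\}]=\E[xx^\top\one\{x^\top v<0\}]$ for all $v$.
\end{assumption}

\begin{remark}\label{rem:asm}
These follow from the assumptions of \cite{source}. The moment and symmetry conditions on $x$ are the cases $A=vv^\top$ and $u=v$ of their Assumptions 2 and 3. Their tail condition has parameters $a>0$ and $C_2\ge1$. At level $e^{-L}$, it says that $\PP(\|x\|^2>\tr(H)L^{2a})\le e^{-L}$, and that $\E\exp((|Y|/C_2)^{1/a})\le2$ for $Y=z/\sigma$ and for $Y=x^\top v/\sqrt\lambda$ with $\|v\|=1$. (The $2$ is misprinted there as $1$.) So we may take
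\begin{equation}\label{eq:RK}
R^2=\tr(H)L^{2a},\qquad K=\max\{C_2L^a,\sqrt L\}.
\end{equation}
The condition also gives $\E z^4\le2\Gamma(4a+1)C_2^4\sigma^4$, and we enlarge $\alpha$ if necessary. When $a=1/2$, a union bound over a $\frac12$-net of the sphere, of size at most $5^d$, shows that $R^2=12C_2^2\lambda\bar d$ is valid too. The noise may depend on $x$.
\end{remark}

\section{DP-MBGLMtron Algorithm}
Each round of Algorithm~\ref{alg:main} reads two fresh blocks of data. The smaller block sets the clipping norm through a noisy doubling search, and the larger one supplies a GLMtron step. As in \cite{source}, the tuning may depend on the parameters of the distribution, including a number $B\ge\sigma+\|w_*\|_H$. The search has range $B$ and granularity $2^{-J}B$, for any integer $0\le J\le L$. The granularity $B/\mathrm{Poly}(N)$ of \cite{source} corresponds to $J=\Theta(\log N)$.

\begin{algorithm}[ht]
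\caption{DP-MBGLMtron}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: data $D$, noise multiplier $f$, round counts $T=T_0+n$, block sizes $m_t$ and $b_t=10m_t$
\STATE $w_0\leftarrow0$ and $\eta\leftarrow2/\lambda$
\FOR{$t=0,\dots,T-1$}
\STATE $\gamma_t\leftarrow\textbf{DP-Threshold}(\text{the next $m_t$ records},w_t,f)$ and $s_t\leftarrow100\sqrt\alpha RK\gamma_t$
\STATE $l_t\leftarrow$ the mean of $\clip_{s_t}\big(x(\ReLU(x^\top w_t)-y)\big)$ over the next $b_t$ records
\STATE $w_{t+1}\leftarrow w_t-\eta\big(l_t+\frac{2fs_t}{b_t}g_t\big)$, where $g_t\sim\mathcal N(0,I)$
\ENDFOR
\STATE \textbf{return} $\bar w=\frac1n\sum_{t=T_0}^{T-1}w_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{DP-Threshold}\label{alg:threshold}
\begin{algorithmic}[1]
\STATE \textbf{Input}: records $(x_j,y_j)_{j=1}^m$, model $w$, noise multiplier $f$
\FOR{$i=0,\dots,J-1$}
\STATE \textbf{if} $\#\{j:|\ReLU(x_j^\top w)-y_j|\le2^{i-J}B\}+\mathcal N(0,Jf^2)\ge m$ \textbf{then return} $2^{i-J}B$
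\ENDFOR
\STATE \textbf{return} $B$
\end{algorithmic}
\end{algorithm}

For a sufficiently large constant $C_1=C_1(\alpha)$, define the minimal batch size
\begin{equation}\label{eq:bstar}
b_*=C_1\Big(\bar d+\frac{RK}{\sqrt\lambda}\big(f\sqrt{\bar d}+L\big)\Big).
\end{equation}
Given a target batch size $b$, put $q_t=\max\{e^{-t/(2\kappa)},b_*/b\}$. One proof will cover two schedules, the first of which has the equal batches of \cite{source}.
\begin{itemize}
\item \emph{Equal batches}: $T_0=n=\lceil2\kappa\log N\rceil$, $m_t=\lfloor N/(11T)\rfloor$ and $b=10m_t$.
\item \emph{Growing batches}: $b=N/(11\kappa)$, $T_0=\lceil2\kappa\log(b/b_*)\rceil$, $n=\lceil\kappa\rceil$ and $m_t=\lceil b_*/(10q_t)\rceil$.
\end{itemize}
In either case, if $b<b_*$ the algorithm returns $0$ without reading the data.

\begin{theorem}[Privacy Guarantee]\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP whenever $f\ge2\sqrt{\log(1/\delta)+\varepsilon}/\varepsilon$. For $\varepsilon\le\log(1/\delta)$, this allows $f=\sqrt{8\log(1/\delta)}/\varepsilon$.
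\end{theorem}

\begin{theorem}[Utility Guarantee]\label{thm:utility}
Under Assumptions~\ref{asm:model}--\ref{asm:sym}, for every $N\ge2$ and $f>0$, with probability at least $1-N^{-c}$,
\[
\cL(\bar w)-\cL(w_*)\lesssim\frac{\sigma^2\bar d}{N}+\frac{\kappa^2b_*^2B^2}{N^2}\cdot
\begin{cases}\log^2N&\text{for equal batches},\\ 1&\text{for growing batches}.\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the assumptions of \cite{source}, take $B=\sigma+\|w_*\|_H$ and $f=\sqrt{8\log(1/\delta)}/\varepsilon$, where $\varepsilon\le\log(1/\delta)$ and $\varepsilon=O(\log N)$. Each bound below holds with probability at least $1-N^{-c}$.
\begin{enumerate}
\item For every $a$ and $d$, either schedule gives
\[
\cL(\bar w)-\cL(w_*)\lesssim\frac{\sigma^2(d+\log N)}{N}+\tilde O\Big(\frac{d^2\log(1/\delta)}{N^2\varepsilon^2}\,C_2^2\kappa^2(\sigma^2+\|w_*\|_H^2)\Big).
\]
\item Let the data be $O(1)$-sub-Gaussian, that is, $a=1/2$ and $C_2=O(1)$. Suppose that $d\ge\log^3N$, or that $d\ge\log N$, $\varepsilon\le1$ and $\delta\le1/N$. Then growing batches give \eqref{eq:printed} up to a constant factor, even without its first term.
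\end{enumerate}
\end{corollary}

\begin{remark}[Parameters]\label{rem:param}
Apart from the multiplier in $s_t$ and the rule for $b<b_*$, our equal-batch algorithm differs from the printed one in three settings.

The first two are the step size and the averaging window. Without clipping, Lemma~\ref{lem:identity} gives $\E w_t-w_*=-(I-\eta H/2)^tw_*$. For $H=I$ and $d\gg\log N$, the printed choices $\eta=O(1/d)$ and $T=O(\log N)$ leave this close to $-w_*$. For any $\eta\le2$, an average starting at $t=0$ has bias at least $\|w_*\|/T$. The appendix of \cite{source} itself works with a tail average and allows larger steps.

The third is the search range, printed as $C_2R_xB\log^{2a}N$ with $R_x^2\ge\tr(H)$. The factor multiplying $B$ is applied a second time when $s_t$ is formed. Each test stops the search with probability at most $1/2$, so the top of the range is reached with inverse polynomial probability. We therefore apply the factor only once.
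\end{remark}

\begin{remark}[Logarithms]\label{rem:logs}
No private algorithm satisfies \eqref{eq:printed} literally in all cases. Take $d=1$, $x$ uniform on $\{\pm1\}$, $w_*=1$ and standard normal noise. For any constant $A$, the parameters $1$ and $1+A/\sqrt N$ cannot be distinguished with probability $1-o(1)$. So the term $\sigma^2d/N$ needs a correction that grows with $N$.

Next, when $x=1$, replace $y$ by $\log^a(1/p)$ with probability $p=1/(N\varepsilon)$, where $\varepsilon=N^{-2/3}$ and $\delta=N^{-2}$. The assumptions still hold with $C_2=O(1)$, and $w_*$ moves by order $p\log^a(1/p)$. With high probability only $O(1/\varepsilon)$ records change, so by group privacy the two models cannot be distinguished with probability $1-o(1)$. This forces an error bound of order at least $\log^{2a}N/(N\varepsilon)^2$, which exceeds \eqref{eq:printed} when $a>1$.

In the proof in \cite{source}, the privacy term carries a factor $\log^{6a+1}N$ before the last simplification. For $a\ge1/2$, $d\ge\log N$, $\varepsilon\le1$ and $\delta\le1/N$, our equal-batch bound has $\log^{4a+2}N$, which is no larger. Finally, some upper limit on $\varepsilon$ is needed in Corollary~\ref{cor:rate}: as $f\to0$, \eqref{eq:printed} would promise recovery from $d/2$ noiseless samples.
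\end{remark}

\section{Lower Bound}
We use the family of \cite{source}. Under $P_w$, the covariate $x$ is uniform on $[-1,1]^d$ and $y=\ReLU(x^\top w)+z$, with $z\sim\mathcal N(0,\sigma^2)$ independent of $x$.

\begin{theorem}\label{thm:lower}
Let $\sigma>0$, $0<\varepsilon<1$ and $N\delta\sqrt{2\log(50N)}\le1/4$. Every $(\varepsilon,\delta)$-DP algorithm $M$ satisfies
\[
\sup_{\|w\|\le1}\E_{D\sim P_w^N,\,M}\big[\cL(M(D))-\cL(w)\big]\ge10^{-4}\min\Big\{1,\frac{\sigma^2d^2}{N^2\varepsilon^2}\Big\}.
\]
\end{theorem}

\begin{remark}
The condition on $\delta$ holds if $\delta\le N^{-(1+u)}$ for a fixed $u>0$ and $N$ is large, which is the setting of \cite[Theorem 7]{source}. The minimum with $1$ is omitted there. It is necessary, since the output $0$ has bounded excess risk.
\end{remark}

\section{Conclusion}
Under symmetry, the mean update of GLMtron is linear, and clipping perturbs it essentially only to second order. These two facts give a high-probability analysis of DP-MBGLMtron by a single induction. With the lower bound, they determine the cost of privacy up to logarithms when $\kappa$ and $\sigma$ are of constant order and $\|w_*\|_H$ is bounded. We do not claim that the dependence on $\kappa$ or $\|w_*\|_H$ is optimal.

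\appendix

\section{Concentration Inequalities}
Besides the Chernoff, Hoeffding and Paley--Zygmund inequalities, we use two standard facts. Each conclusion holds with probability at least $1-e^{-L}$, and $\E_{i-1}$ denotes expectation given the past.
\begin{itemize}
\item[(F1)] \cite{freedman} If real martingale differences satisfy $|Y_i|\le A$ and $\sum_i\E_{i-1}Y_i^2\le V$ almost surely, then $\sum_iY_i\le\sqrt{2VL}+AL$.
\item[(F2)] \cite{hsu} If $Z\in\mathbb R^d$ satisfies $\E e^{\langle v,Z\rangle}\le e^{V\|v\|^2/2}$ for all $v$, then $\|Z\|^2\le V(d+2\sqrt{dL}+2L)\le3V\bar d$.
\end{itemize}

\begin{lemma}\label{lem:vector}
Let $Y_1,\dots,Y_k\in\mathbb R^d$ be martingale differences with $\|Y_i\|\le A$ and $\sum_i\|\E_{i-1}Y_iY_i^\top\|\le V$ almost surely. With probability at least $1-e^{-L}$, we have $\|\sum_iY_i\|\le C(\sqrt{V\bar d}+AL)$, where $C$ is absolute.
\end{lemma}
\begin{proof}
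Put $S_i=Y_1+\dots+Y_i$, $\theta=\sqrt{dV}+A$ and $\phi_i=(\theta^2+\|S_i\|^2)^{1/2}$. By concavity of the square root,
\[
\phi_i-\phi_{i-1}\le X_i:=\Big\langle\frac{S_{i-1}}{\phi_{i-1}},Y_i\Big\rangle+\frac{\|Y_i\|^2}{2\theta},
\qquad\text{so}\qquad \|S_k\|\le\theta+\sum_iX_i.
\]
We have $\|S_{i-1}\|\le\phi_{i-1}$ and $\sum_i\E_{i-1}\|Y_i\|^2\le dV\le\theta^2$. Hence $|X_i|\le2A$, $\sum_i\E_{i-1}X_i\le\theta/2$ and $\sum_i\E_{i-1}X_i^2\le2V+A^2$. Apply (F1) to $X_i-\E_{i-1}X_i$.
\end{proof}

\section{DP-MBGLMtron}
\subsection{Privacy Guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
This is the usual argument, as in \cite{varshney,source}. A mechanism is $\rho$-zCDP if, for every $p>1$, its output laws on neighboring datasets have R\'enyi divergence of order $p$ at most $\rho p$. Adding $\mathcal N(0,f^2A^2I)$ to a statistic of $\ell_2$-sensitivity $A$ is $\frac1{2f^2}$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP \cite{bun}.

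A changed record lies in at most one block. The releases before that block have the same law under both datasets. Given them, the block releases either a function of $J$ noisy counts, of joint sensitivity $\sqrt J$, or a noisy mean of sensitivity $2s_t/b_t$. Later steps do not read the record. So the algorithm is $\frac1{2f^2}$-zCDP, and the resulting privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$.
\end{proof}

\subsection{Utility Guarantee}
We begin with three lemmas about a fixed model $w$. Write
\[
u=H^{1/2}(w-w_*),\qquad h=\sigma+\|u\|,\qquad \nu=\ReLU(x^\top w)-\ReLU(x^\top w_*),
\]
and let $r=\nu-z$ be the residual. Since $|\nu|\le|x^\top(w-w_*)|$, Assumption~\ref{asm:fourth} and Minkowski's inequality give $\E\nu^4\le\alpha\|u\|^4$ and $\E r^4\le\alpha h^4$. The lemmas are trivial when $h=0$, reading $0/0$ as $0$.

\begin{lemma}\label{lem:identity}
We have $\E[xr]=\frac12H(w-w_*)$ and $\frac14\|u\|^2\le\E\nu^2=2(\cL(w)-\cL(w_*))\le\|u\|^2$.
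\end{lemma}
\begin{proof}
Multiply both sides of Assumption~\ref{asm:sym} by $v$. The two resulting vectors are equal and sum to $Hv$, so $\E[x\ReLU(x^\top v)]=Hv/2$. With Assumption~\ref{asm:model}, this gives both equalities. The upper bound follows from $|\nu|\le|x^\top(w-w_*)|$. The lower bound follows from $\frac12\|u\|^2=\E[\nu\,x^\top(w-w_*)]\le(\E\nu^2)^{1/2}\|u\|$.
\end{proof}

\begin{lemma}\label{lem:threshold}
If $m\ge320\alpha(1+f)L$, then DP-Threshold returns $\gamma\ge\min\{B,h/5\}$ with probability at least $1-(J+1)e^{-L}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:identity}, $\E r^2\ge\sigma^2+\|u\|^2/4\ge h^2/5$. The Paley--Zygmund inequality gives
\[
\PP(|r|>h/5)\ge\frac{16}{25}\frac{(\E r^2)^2}{\E r^4}\ge\frac1{40\alpha}.
\]
By the Chernoff bound, at least $m/(80\alpha)\ge4fL$ of the residuals have $|r|>h/5$, except with probability $e^{-L}$. All $J$ Gaussian variables are at most $f\sqrt{2JL}<4fL$, except with probability $Je^{-L}$. On these events no test at a level at most $h/5$ stops the search.
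\end{proof}

\begin{lemma}\label{lem:clip}
Let $s=100\sqrt\alpha RK\gamma$ and $G=H^{-1/2}\clip_s(xr)$. Then $\E GG^\top\preceq\alpha h^2I$. If $\gamma\ge h/5$, then also
\[
\|\E G-u/2\|\le\frac{\|u\|^2}{50Lh}+\sqrt{3\alpha}\,he^{-L/2}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v$ and put $X=v^\top H^{-1/2}x$, so that $\E X^4\le\alpha$. Then $\E\langle v,G\rangle^2\le\E X^2r^2\le\alpha h^2$. By Lemma~\ref{lem:identity},
\[
|\langle v,\E G-u/2\rangle|\le\E\big[|Xr|\,\one\{\|x\||r|>s\}\big].
\]
The event $\{\|x\|>R\text{ or }|z|>K\sigma\}$ has probability at most $3e^{-L}$, so by Cauchy--Schwarz it contributes at most $\sqrt{3\alpha}\,he^{-L/2}$. Put $\tau=s/(2R)\ge10\sqrt\alpha Kh$. Outside that event, $|z|\le\tau$ and clipping forces $|r|>2\tau$. Then $|\nu|>\tau$ and $|r|\le2|\nu|\le2|\nu|^3/\tau^2$. By H\"older's inequality, the remaining contribution is at most $2\alpha\|u\|^3/\tau^2\le\|u\|^2/(50Lh)$.
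\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
If $b<b_*$, the second term of the claimed bound is $\gtrsim B^2$, while the output $0$ has excess risk at most $B^2/2$. So assume $b\ge b_*$. Both schedules use at most $N$ records: for growing batches, a geometric sum gives $\sum_tb_*/q_t\le(1+2\kappa+n)b\le5\kappa b$, and $m_t\le b_*/(5q_t)$. Both also satisfy
\[
b_t\ge b_*/q_t,\qquad n\ge\kappa,\qquad nb\gtrsim N,\qquad q_t=\bar q:=b_*/b\quad\text{for }t\ge T_0.
\]
By Lemma~\ref{lem:identity} and the values of $b$, it suffices to prove
\begin{equation}\label{eq:goal}
\|\bar w-w_*\|_H\lesssim\sigma\sqrt{\bar d/(nb)}+B\bar q.
\end{equation}

\medskip\noindent\textbf{Error decomposition.}
Let $u_t=H^{1/2}(w_t-w_*)$ and $Q=H/\lambda$. Let $\mu_t$ be the mean of $H^{-1/2}l_t$ given everything up to and including the choice of $s_t$. Define the clipping bias, sampling noise and privacy noise by
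\[
\beta_t=\mu_t-u_t/2,\qquad \xi_t=H^{-1/2}l_t-\mu_t,\qquad \zeta_t=\frac{2fs_t}{b_t}H^{-1/2}g_t.
\]
The update reads $u_{t+1}=(I-Q)u_t-2Q(\beta_t+\xi_t+\zeta_t)$. With $W_{tj}=Q(I-Q)^{t-1-j}$ for $j<t$ and $W_{tj}=0$ otherwise, we obtain
\begin{equation}\label{eq:unroll}
u_t=(I-Q)^tu_0-2\sum_jW_{tj}(\beta_j+\xi_j+\zeta_j),\qquad \|(I-Q)^tu_0\|\le Be^{-t/\kappa}\le Bq_t.
\end{equation}
We will show by induction that
\begin{equation}\label{eq:envelope}
\|u_t\|\le\sigma\sqrt{q_t}+3Bq_t.
\end{equation}
Let $\chi_t$ be the indicator of \eqref{eq:envelope}, which is determined before round $t$. When $\chi_t=1$, the quantity $h_t=\sigma+\|u_t\|$ is at most $2\sigma+3Bq_t\le5B$. In every case $s_t\le\bar s:=100\sqrt\alpha RKB$.

All our estimates on the weights come from one scalar inequality. For an eigenvalue $p\in[1/\kappa,1]$ of $Q$ and $k=t-j\ge1$, we have $q_j\le q_te^{pk/2}$, and so
\begin{equation}\label{eq:kernel}
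q_j\,p(1-p)^{k-1}\le e\,q_t\,pe^{-pk/2}.
\end{equation}
Since $pe^{-pk/2}\le2/(ek)$ and $\sum_{k\ge1}p^2e^{-pk}\le p$, this gives
\begin{equation}\label{eq:weights}
q_j\|W_{tj}\|\le\frac{2q_t}{t-j},\qquad \sum_jq_j^2W_{tj}^2H^{-1}\preceq\frac{8q_t^2}{\lambda}I.
\end{equation}
For the averaged weights $\bar W_j=\frac1n\sum_{t=T_0}^{T-1}W_{tj}$, summing \eqref{eq:kernel} over $t$ gives $q_j\|\bar W_j\|\le\frac{6\bar q}{n}e^{-\max\{T_0-1-j,0\}/(2\kappa)}$. Therefore
\begin{equation}\label{eq:avgweights}
\sum_jq_j^2\|\bar W_j\|^2\le\frac{36\bar q^2}{n^2}(n+2\kappa)\le\frac{108\bar q^2}{n}.
\end{equation}

\medskip\noindent\textbf{Variance error.}
We start with the privacy noise. The factor $2fs_j/b_j$ is determined before $g_j$ and is at most $2f\bar sq_j/b_*$. Conditioning successively and using \eqref{eq:weights}, we see that $\sum_jW_{tj}\zeta_j$ satisfies the hypothesis of (F2) with $V=32f^2\bar s^2q_t^2/(\lambda b_*^2)$. By \eqref{eq:bstar} with $C_1$ large, except with probability $e^{-L}$,
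\begin{equation}\label{eq:priv}
\Big\|\sum_jW_{tj}\zeta_j\Big\|\le Bq_t/4.
\end{equation}

For the sampling noise, let $(M_j,q)$ be either $(W_{tj},q_t)$ or $(\bar W_j,\bar q)$. In both cases $q\le q_j\le1$ whenever $M_j\ne0$. The sum $\sum_j\chi_jM_j\xi_j$ is a martingale with one increment for each gradient record. By \eqref{eq:weights}, an increment in round $j$ has norm at most
\[
\frac{2\bar sq_j}{b_*}\|M_jH^{-1/2}\|\le\frac{6\bar sq}{\sqrt\lambda\,b_*}.
\]
By Lemma~\ref{lem:clip}, the norms of the conditional covariances sum to at most
\[
\sum_j\frac{\alpha(2\sigma+3Bq_j)^2q_j}{b_*}\|M_j\|^2\le\frac{9\alpha\omega^2}{b_*}(\sigma\sqrt q+Bq)^2,
\qquad \omega^2:=\frac1{q^2}\sum_jq_j^2\|M_j\|^2.
\]
So Lemma~\ref{lem:vector} and \eqref{eq:bstar} show that, except with probability $e^{-L}$,
\[
\Big\|\sum_j\chi_jM_j\xi_j\Big\|\le3C\omega\sqrt{\alpha\bar d/b_*}\,(\sigma\sqrt q+Bq)+Bq/4.
\]
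In the first case $\omega^2\le4\sum_kk^{-2}\le7$ by \eqref{eq:weights}, and in the second $\omega^2\le108/n$ by \eqref{eq:avgweights}. As $b_*\ge C_1\bar d$, we get
\begin{equation}\label{eq:samp}
\Big\|\sum_j\chi_jW_{tj}\xi_j\Big\|\le\frac{\sigma\sqrt{q_t}+Bq_t}{2},\qquad
\Big\|\sum_j\chi_j\bar W_j\xi_j\Big\|\lesssim\sigma\sqrt{\frac{\bar d}{nb}}+B\bar q.
\end{equation}

Since $m_t\ge b_*/10\ge C_1(1+f)L/10$, Lemma~\ref{lem:threshold} applies conditionally in each round. From now on we work on the event that its conclusion, \eqref{eq:priv} and \eqref{eq:samp} hold for all $t<T$. This event fails with probability at most $T(L+4)e^{-L}\le e^{-L/2}=N^{-c}$, because $11T\le N\le e^{L/4}$ and $L+4\le4e^{L/4}$.

\medskip\noindent\textbf{Bias error.}
Suppose $\chi_j=1$. Then $h_j\le5B$, so $\gamma_j\ge h_j/5$. The function $y\mapsto y^2/(\sigma+y)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $\|u_j\|^2/h_j\le\sigma q_j+3Bq_j\le4Bq_j$. Also $e^{-L/2}\le2/(LN)\le2q_j/(Lb_*)$. Lemma~\ref{lem:clip} therefore gives $\|\beta_j\|\le Bq_j/(8L)$ for large $C_1$. If $\chi_j=1$ for all $j<t$, then \eqref{eq:weights} yields
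\begin{equation}\label{eq:bias}
\Big\|\sum_jW_{tj}\beta_j\Big\|\le\frac{Bq_t}{4L}\sum_{k=1}^t\frac1k\le Bq_t/4.
\end{equation}

\medskip\noindent\textbf{Combining the errors.}
Assume $\chi_j=1$ for all $j<t$, which is vacuous for $t=0$. Inserting \eqref{eq:priv}--\eqref{eq:bias} into \eqref{eq:unroll} gives
\[
\|u_t\|\le Bq_t+2\Big(\frac{Bq_t}4+\frac{\sigma\sqrt{q_t}+Bq_t}2+\frac{Bq_t}4\Big)=\sigma\sqrt{q_t}+3Bq_t.
\]
Hence $\chi_t=1$ for all $t<T$. Now average \eqref{eq:unroll} over $T_0\le t<T$. The initial error, clipping bias and privacy noise together contribute at most $2B\bar q$ to each of these iterates, and so to their average. The sampling noise contributes $-2\sum_j\bar W_j\xi_j$, which is bounded in \eqref{eq:samp}. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $f^2\ge8/\varepsilon\gtrsim1/L$. With the choice \eqref{eq:RK} and $\tr(H)\le\lambda d$, the definition \eqref{eq:bstar} gives $b_*^2=\tilde O(C_2^2d^2f^2)$. This proves part 1. For part 2, take $R^2=12C_2^2\lambda\bar d$ as in Remark~\ref{rem:asm}. Either hypothesis implies $\bar d\lesssim d$ and $L^2\lesssim f^2d$. Hence $b_*^2\lesssim d^2+dL(f^2d+L^2)\lesssim d^2f^2\log N$.
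\end{proof}

\section{Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $H=I/3$, so by Lemma~\ref{lem:identity} the excess risk is at least $\|M(D)-w\|^2/24$. Suppose that $0<r\le1/2$ and $\E_w\|M(D)-w\|\le r/4$ for all $\|w\|\le1$. We show that $r\ge\sigma d/(5N\varepsilon)$. It follows that
\[
\sup_{\|w\|\le1}\E_w\|M(D)-w\|\ge\frac14\min\Big\{\frac12,\frac{\sigma d}{5N\varepsilon}\Big\},
\]
and Jensen's inequality gives the theorem. Put $\ell=\sqrt{2\log(50N)}$, so that $N\delta\ell\le1/4$ and $N\delta\le1/10$.

First, $N\varepsilon>1$. To see this, fix a unit vector $w$. By Markov's inequality, the event $\langle M(D),w\rangle>0$ has probability at least $7/8$ under $P_w$ and at most $1/8$ under $P_{-w}$. If $N\varepsilon\le1$, replacing the $N$ records one at a time gives $7/8\le e(1/8+N\delta)$, which is false.

\medskip\noindent\textbf{Accuracy.}
Project the output of $M$ onto the ball $\mathcal B$ of radius $r$ about $0$. This preserves privacy and does not increase the error for $w\in\mathcal B$. Define
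\[
\varphi(v)=v\,\one\Big\{\max_{i\le N}|\langle v,x_i\rangle|\le\ell r\Big\},\qquad g(w)=\E_w\varphi(M(D)).
\]
Let $D_i'$ be $D$ with record $i$ replaced by an independent copy. Since $M(D_i')$ is independent of $x_i$, Hoeffding's inequality and privacy give
\[
\PP\big(|\langle M(D),x_i\rangle|>\ell r\big)\le e\cdot2e^{-\ell^2/2}+\delta\le\frac1{4N}.
\]
Thus $\varphi$ changes the output with probability at most $1/4$, and $\|g(w)-w\|\le r/2$ on $\mathcal B$.

The density of $D$ is Lipschitz in $w\in\mathcal B$ with an integrable Lipschitz constant, and at each $w\ne0$ it is differentiable for almost every $D$. So $g$ is Lipschitz and may be differentiated under the integral. By the divergence theorem, with uniform averages over the ball and its boundary,
\begin{equation}\label{eq:div}
\E_{w\sim\mathcal B}\operatorname{div}g(w)=\frac dr\,\E_{w\sim\partial\mathcal B}\Big\langle g(w),\frac wr\Big\rangle\ge\frac d2.
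\end{equation}

\medskip\noindent\textbf{Privacy.}
Differentiating the Gaussian density gives
\[
\sigma^2\operatorname{div}g(w)=\sum_{i=1}^N\E_wF_i(M(D)),\qquad F_i(v)=z_i\one\{x_i^\top w>0\}\langle\varphi(v),x_i\rangle.
\]
Given $D$ and $D_i'$, the function $F_i$ is fixed and bounded by $\ell r|z_i|$. Apply privacy to the level sets of its positive and negative parts, integrate over the levels, and average over the data. This gives
\[
\E F_i(M(D))\le\E F_i(M(D_i'))+(e^\varepsilon-1)\E|F_i(M(D_i'))|+2\delta\ell r\sigma.
\]
The noise $z_i$ is independent of $(x_1,\dots,x_N,M(D_i'))$, so the first term on the right is zero. Also $\E|F_i(M(D_i'))|\le\sigma\E|\langle M(D_i'),x_i\rangle|\le\sigma r$. Summing over $i$ and using \eqref{eq:div} and $N\varepsilon>1$, we obtain
\[
\frac{\sigma^2d}{2}\le\sigma r\,(2N\varepsilon+2N\delta\ell)\le\frac52\,\sigma rN\varepsilon.
\]
Hence $r\ge\sigma d/(5N\varepsilon)$, as required.
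\end{proof}

\end{document}
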